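# Laplace Learning on Nearest-Neighbour Graphs in Wasserstein Space: Entropy Drift and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Laplace learning for $n$ probability measures on a $d$-dimensional submanifold of the Wasserstein space over $\mathbb R^k$. Each measure is observed through $m$ sample points and joined to its $K$ nearest neighbours in the empirical Wasserstein distance. Existing theory needs the graph length scale, here $\varepsilon=(K/n)^{1/d}$, to exceed the sampling error $m^{-1/k}$. We identify the continuum limit far below that scale and find, for $k\ge7$, a phase transition at $\varepsilon\sim m^{-2/k}$. Above it, the graph energies $\Gamma$-converge to the Dirichlet energy of the Wasserstein metric. Below it, the edges align with the gradient of a Rényi entropy, the limit degenerates, and labels spread along the gradient lines. One additional transport problem per data point removes the effect. The proof rests on an estimate for the second derivatives of the expected matching cost that is uniform in $m$.

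## 1 Introduction

In cytometry and shape analysis, a single observation is a cloud of points sampled from an unknown distribution. When few clouds carry labels, one can join similar clouds by edges and extend the labels by minimising a Dirichlet energy on the resulting graph. This is Laplace learning [30]. Its success depends on whether the graph reflects the geometry of the underlying distributions.

Antony Oliver, Roberts, Schönlieb and Thorpe [2] analysed the following model. A map $\theta\mapsto\mu_\theta=\rho_\theta\,dx$, with $\theta\in\mathcal S\subset\mathbb R^d$, parametrises a submanifold $\Lambda$ of the Wasserstein space over $\Omega\subset\mathbb R^k$. Parameters $\theta_1,\dots,\theta_n$ are drawn with density $\rho_{\mathcal S}$, and one observes the empirical measure $\mu_i^{(m)}$ of $m$ points drawn from $\mu_{\theta_i}$. They proved $\Gamma$-convergence of $\varepsilon$-graph energies when $\varepsilon$ dominates $W_2(\mu_i^{(m)},\mu_{\theta_i})$, which for $k\geq5$ means $\varepsilon\gg m^{-1/k}$. In high dimension this requires very large clouds.

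A nearest-neighbour graph, the type used in the second experiment of [2], can be built however small the clouds are, since it depends only on the order of the distances. We ask what Laplace learning computes on this graph when sampling error accounts for almost all of every edge length.

Let
$$F_{ij}=W_2^2(\mu_i^{(m)},\mu_j^{(m)}),$$
and let $N_i$ consist of the $K$ indices $j\ne i$ with the smallest $F_{ij}$. Both $m$ and $K$ depend on $n$. Put
$$\ell=m^{-1/k},\qquad \varepsilon_n=(K/n)^{1/d},\qquad L_n=\varepsilon_n+\ell^2 .$$
For fixed $p\in(1,\infty)$ the discrete energy is
$$\mathcal E_n(f)=\frac1{nKL_n^p}\sum_{i=1}^n\sum_{j\in N_i}\big|f(\mu_i^{(m)})-f(\mu_j^{(m)})\big|^p. \tag{1}$$

To describe its limit, let $G_\theta$ be the matrix of the metric that $W_2$ induces on $\mathcal S$, and let $B_1$ be the unit ball of $\mathbb R^d$. Define
$$A_\theta=r(\theta)G_\theta^{-1/2},\qquad r(\theta)^d=\frac{\sqrt{\det G_\theta}}{|B_1|\,\rho_{\mathcal S}(\theta)}.$$
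With exact distances, the neighbours of $\theta$ would fill the ellipsoid $\theta+\varepsilon_nA_\theta B_1$. We show that the observed neighbours fill this ellipsoid translated by $\ell^2(V(\theta)+o(1))$, where
$$V(\theta)=-\frac{\beta_k}4\,G_\theta^{-1}\nabla\mathcal U(\theta),\qquad \mathcal U(\theta)=\int_\Omega\rho_\theta^{1-2/k}\,dx. \tag{2}$$
Here $\beta_k>0$ is the constant of the random matching problem on the unit cube. The quantity $\frac k2\log\mathcal U$ is the Rényi entropy of order $1-2/k$.

If $\ell^2/L_n\to\alpha\in[0,1]$, the continuum energy is
$$\mathcal E^\alpha(f)=\frac1{|B_1|}\int_{\mathcal S}\int_{B_1}\Big|\nabla f(\theta)\cdot\big(\alpha V(\theta)+(1-\alpha)A_\theta z\big)\Big|^p\,dz\,\rho_{\mathcal S}(\theta)\,d\theta. \tag{3}$$
Its domain is $W^{1,p}(\mathcal S)$ if $\alpha<1$, and $\{f\in L^p:V\cdot\nabla f\in L^p\}$ if $\alpha=1$. It equals $+\infty$ elsewhere.

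The reason for (2) is that concentrated clouds are cheaper to match. The mean of $F_{ij}$ behaves like
$$W_2^2(\mu_{\theta_i},\mu_{\theta_j})+\tfrac12\beta_k\ell^2\big(\mathcal U(\theta_i)+\mathcal U(\theta_j)\big),$$
and minimising in $\theta_j$ gives the translation. However, the gain from translating is only of order $\ell^4$, so an expansion with error $o(\ell^2)$ cannot justify this argument. We need to control derivatives of the expected cost.

### 1.1 Contributions

1. **Phase transition.** Theorem 4.10 proves $\Gamma$-convergence of (1) to (3) for every $\alpha\in[0,1]$. For $k\ge7$ and non-constant entropy, $m^{-2/k}$ is the exact threshold for consistency.
2. **Behaviour below the threshold.** The nearest neighbours of a cloud lie one step along $V$ (Theorem 4.8). A cloud receives the label found on its integral curve of $V$, even when the other class is much closer (Theorem 4.13). Since $\varepsilon_n$ decreases with $n$, adding unlabelled data can push the method into this regime.
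3. **Second derivatives of the matching cost.** Theorem 4.5 shows that the Hessian of the expected empirical cost recovers the Wasserstein metric with error $O(m^{-2/k})$.
4. **A correction.** Subtracting an estimate of each cloud's self-distance restores consistency whenever $m\varepsilon_n^4\gg\log n$, for every $k\geq3$ (Theorem 4.14). The transport problems are not regularised.

### 1.2 Related Works

**Consistency results.** We use the $TL^p$ framework of García Trillos and Slepčev [14], applied to Laplace learning in [27]. Nearest-neighbour graphs with exact distances are treated in [6, 12], Wasserstein submanifolds in [17], and Gaussian data in Hilbert space in [29]. The closest result is [2], where sampling error is negligible. It is known that some points of a high-dimensional data set attract many neighbours [24], and that heteroskedastic Euclidean noise adds a separable bias to squared distances [21]. The drift (2) is an effect of this type. For optimal matchings, separability does not follow from expanding a square, and proving it is the main difficulty.

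**Empirical transport costs.** For $k\ge5$ the error of $F_{ij}$ is $O(m^{-2/k})$ [7]. Up to logarithms this is minimax over general measures, even at small separation [20]. Centred costs were proposed in [10, 23, 25]. Papp and Sherlock [23] bound the expectation of theirs by a multiple of $W_2$, whereas we need a small error relative to $W_2^2$. The integral $\mathcal U$ appears in bounds for the matching problem [4, 16], and Huesmann and Wachtel [19] recently proved that matching constants for different boundary conditions agree. We claim no novelty for the limit in Proposition 3.2, but prove it in the Appendix.

**Discrete convexity.** Lemma 4.1 uses the exchange property of valuated matroids [8] and its link with tree metrics [18]. A related concavity principle appears in [9]. The consequence we need also follows from Xu's representation of the expected matching cost as an average of semi-discrete costs [28].

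Section 2 lists the assumptions and results, Section 3 collects background, and Section 4 contains the proofs.

## 2 Assumptions and Main Results

**Spaces.**

- **A.1** $\Omega\subset\mathbb R^k$ is open, bounded and convex, with $k\ge3$.
- **A.2** $\mathcal S\subset\mathbb R^d$ is open, bounded and connected with smooth boundary, and $d\ge2$. The set $\mathcal S'$ is an open neighbourhood of $\overline{\mathcal S}$.

**Parameterisation.**

- **B.1** The map $\theta\mapsto\mu_\theta=\rho_\theta\,dx\in\mathcal P(\Omega)$ is injective on $\mathcal S'$. The function $\rho_\theta(x)$ is positive and $C^2$ on $\mathcal S'\times\overline\Omega$.
- **B.2** There is $\phi\in C^3(\mathcal S'\times\mathbb R^k;\mathbb R^d)$, vanishing for large $|x|$, such that the fields $B_\theta(h)=\nabla_x\big(h\cdot\phi(\theta,\cdot)\big)$ satisfy
$$\partial_t\mu_{\theta+th}+\operatorname{div}\big(B_{\theta+th}(h)\,\mu_{\theta+th}\big)=0$$
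in distributions on $\mathbb R^k$. The form $|h|_\theta^2=h\cdot G_\theta h:=\|B_\theta(h)\|_{L^2(\mu_\theta)}^2$ is positive definite.

These are smoother versions of the assumptions in [2, 17]. If $\partial\Omega$ and $\rho$ are smooth and $\theta\mapsto\rho_\theta$ is an immersion, B.2 follows by solving a Neumann problem.

**Data.**

- **C.1** The $\theta_i$ are i.i.d. with law $\mathbb P_{\mathcal S}$, whose density $\rho_{\mathcal S}$ is Lipschitz and positive on $\overline{\mathcal S}$.
- **C.2** Given the $\theta_i$, all sample points are independent, and the $m$ points of $\mu_i^{(m)}$ have law $\mu_{\theta_i}$.

**Length scales.** Let $q_2(n)=(\log n)^{3/4}n^{-1/2}$ and $q_d(n)=(\log n/n)^{1/d}$ for $d\ge3$. Let $s_n=\sqrt{(\log n)/m}$.

- **D.1** $q_d(n)\ll\varepsilon_n\ll1$.
- **D.2** $\varepsilon_n^2\gg s_n(\ell+s_n)$.
- **D.3** $\ell^2/L_n\to\alpha\in[0,1]$.

**Remark 2.1.** Under D.1, Assumption D.2 forces $m\to\infty$, and it holds if $m\varepsilon_n^4\gg\log n$. When $n$ is polynomial in $m$, it reads $\varepsilon_n\gg m^{-1/4-1/(2k)}$ up to a logarithm. For $k\ge7$ all values of $\alpha$ occur. For example, take $d=4$, $m=n$ and $K=\lceil\log^2n\rceil$. Then $\alpha=0$ for $k\le8$ and $\alpha=1$ for $k\ge9$. For $3\le k\le6$, D.2 forces $\alpha=0$, so in those dimensions we prove consistency below $m^{-1/k}$ but no transition. We do not claim that D.2 is optimal.

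Assumptions A–C are in force throughout. Under D.1–D.3 the following hold with probability one.

- **Compactness.** If $\alpha<1$, uniformly bounded sequences with bounded energy are precompact in $TL^p$. See Theorem 4.9.
- **$\Gamma$-convergence.** $\mathcal E_n\xrightarrow{\Gamma}\mathcal E^\alpha$. See Theorem 4.10. With a constant $c_{p,d}>0$, the extreme cases are
$$\mathcal E^0(f)=c_{p,d}\int_{\mathcal S}|G_\theta^{-1/2}\nabla f|^p\,r^p\,d\mathbb P_{\mathcal S},\qquad \mathcal E^1(f)=\int_{\mathcal S}|V\cdot\nabla f|^p\,d\mathbb P_{\mathcal S}.$$
The first is the nearest-neighbour energy of the Wasserstein metric. If $\alpha>0$, strict convexity makes the integrand of (3) anisotropic for that metric wherever $V\ne0$. So for non-constant $\mathcal U$, the limit is a multiple of $\mathcal E^0$ if and only if $\varepsilon_n\gg m^{-2/k}$.
- **Minimisers.** Suppose two regions are labelled $0$ and $1$. If $\alpha<1$, the solutions converge to the constrained minimiser of $\mathcal E^\alpha$. If $\alpha=1$, an integral curve of $V$ that meets one region and stays away from the other takes the label of the region it meets. See Theorem 4.13.
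- **Centring.** With centred costs the limit is $\mathcal E^0$ for every $\alpha$. See Theorem 4.14.

Non-constant entropy is typical. For instance, $\mathcal U$ is strictly concave whenever $\rho_\theta$ is affine in $\theta$, as in a mixture model with varying proportions. Formally, gradient ascent of $\int\rho^{1-2/k}$ in Otto's metric [22] is the fast diffusion equation $\partial_t\rho=\frac2k\Delta\rho^{1-2/k}$, and $V$ runs backwards along its projection onto $\Lambda$.

## 3 Background

Constants $C,c>0$ may change from line to line and never depend on $m$ or $n$.

### 3.1 Optimal Transport and Random Matching

For measures of equal mass, $W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2d\pi$ over couplings $\pi$. It is jointly convex and subadditive; see [1] for these and other standard facts. For independent empirical measures of $m$ points each, write
$$\mathcal W_m(\mu,\nu)=\mathbb E\,W_2^2(\mu^{(m)},\nu^{(m)}).$$
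The samples are independent also when $\mu=\nu$. We abbreviate $\mathcal W_m(\theta,\tau)=\mathcal W_m(\mu_\theta,\mu_\tau)$ and $b_m(\theta)=\mathcal W_m(\theta,\theta)$. By convexity, $\mathcal W_m\ge W_2^2$.

**Theorem 3.1** (Goldman and Trevisan [15], [16, Theorem 1.1 and Remark 1.2]). *Let $k\ge3$. For the uniform law $\mu$ on the unit cube, $\ell^{-2}\mathcal W_m(\mu,\mu)$ converges to some $\beta_k\in(0,\infty)$. If $\mu$ has a Hölder density $\rho$, bounded above and away from zero, on a bounded convex open set, then*
$$\limsup_{m\to\infty}\ell^{-2}\mathcal W_m(\mu,\mu)\le\beta_k\int\rho^{1-2/k}.$$

The Appendix supplies the corresponding lower bound.

**Proposition 3.2.** *For every $\theta\in\mathcal S'$, $\ell^{-2}b_m(\theta)\to\beta_k\,\mathcal U(\theta)$.*

**Lemma 3.3.** *Let $\mu,\nu$ have densities bounded above and away from zero on a bounded convex open set, and let $T$ be $2$-Lipschitz. For independent samples of sizes $M,M'$, put $Z=W_2(\mu^{(M)},T_\#\nu^{(M')})$. Then*
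$$\mathbb P\big(|Z-(\mathbb EZ^2)^{1/2}|>t\big)\le Ce^{-c\min(M,M')t^2}.$$
*The constants depend only on the set and the density bounds.*

*Proof.* The set is a bi-Lipschitz image of a cube, and the uniform law on a cube is a Lipschitz image of a Gaussian. By the Holley–Stroock principle, $\mu$ and $\nu$ satisfy a logarithmic Sobolev inequality. Tensorisation and Herbst's argument give dimension-free Gaussian concentration [3, Chapter 5]. Finally, $Z$ is a $C\min(M,M')^{-1/2}$-Lipschitz function of the sample, and $0\le(\mathbb EZ^2)^{1/2}-\mathbb EZ\le\sqrt{\operatorname{Var}Z}$. ∎

### 3.2 The $TL^p$ Topology and $\Gamma$-Convergence

We identify the node $\mu_i^{(m)}$ with $\theta_i$. By [13], with probability one there are maps $T_n$ pushing $\mathbb P_{\mathcal S}$ to $\frac1n\sum_i\delta_{\theta_i}$ such that, for large $n$,
$$\|T_n-\mathrm{Id}\|_\infty\le Cq_d(n). \tag{4}$$
Write $\tilde f_n=f_n\circ T_n$. Then $f_n\to f$ in $TL^p$ means $\tilde f_n\to f$ in $L^p(\mathcal S)$.

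We say $\mathcal E_n\xrightarrow{\Gamma}\mathcal E$ if $\liminf\mathcal E_n(f_n)\ge\mathcal E(f)$ whenever $f_n\to f$, and each $f$ admits a sequence $f_n\to f$ with $\limsup\mathcal E_n(f_n)\le\mathcal E(f)$.

We also use [14, Theorem 1.2]. Under D.1, for fixed $c>0$ and with probability one, every uniformly bounded sequence with
$$\sup_n\frac1{n^2\varepsilon_n^{d+1}}\sum_{|\theta_i-\theta_j|\le c\varepsilon_n}|f_n(\theta_i)-f_n(\theta_j)|<\infty \tag{5}$$
is precompact in $TL^1$, and hence in $TL^p$.

## 4 Proofs

Subsections 4.1 and 4.2 concern the expected cost for one pair of clouds. Subsection 4.3 locates the neighbours, and the remaining subsections pass to the continuum.

### 4.1 Perturbing the Cost of a Random Matching

Let $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent, with $\mu,\nu$ absolutely continuous on $\Omega$. For a bounded Borel function $c$ on $\Omega^2$, put
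$$\mathsf M(c)=\frac1m\,\mathbb E\min_\sigma\sum_{j=1}^mc(X_{\sigma(j)},Y_j),$$
where $\sigma$ ranges over permutations.

For $\mathsf c(x,y)=|x-y|^2$, the optimal $\sigma$ is almost surely unique. Let $\bar\pi$ be the law of $(X_{\sigma(1)},Y_1)$. It couples $\mu$ and $\nu$, satisfies $\int\mathsf c\,d\bar\pi=\mathcal W_m(\mu,\nu)$, and is symmetric if $\mu=\nu$. Using $\sigma$ as a competitor shows that
$$\mathsf R(g):=\mathsf M(\mathsf c)+\int g\,d\bar\pi-\mathsf M(\mathsf c+g)\ge0.$$
Adding a function of $x$ alone to $g$ does not change $\mathsf R(g)$.

To bound $\mathsf R$, we first show that it suffices to perturb the cost at one sample point.

**Lemma 4.1.** *Let $v_j$ be the expected optimal total cost when $Y_1,\dots,Y_j$ pay $\mathsf c+g$ and the other points pay $\mathsf c$. Then $j\mapsto v_j$ is convex.*

*Proof.* Regard the costs as a matrix with one row for each $X_i$ and one column for each $Y_j$. Fix $m-2$ columns, and let $H(u,u')$ be the optimal total cost when the other two are $u,u'\in\mathbb R^m$. The function $H$ is continuous and symmetric. We claim that
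$$H(u_1,u_2)+H(u_3,u_4)\ge\min\big\{H(u_3,u_2)+H(u_1,u_4),\ H(u_4,u_2)+H(u_1,u_3)\big\}. \tag{6}$$

Superpose optimal matchings for the two terms on the left, treating the four columns as distinct vertices. These four have degree one, and every other vertex has degree two. The alternating path starting at $u_1$ enters columns through edges of the second matching, so it ends at $u_3$ or $u_4$. Exchange the matchings along this path. The total cost is unchanged, and we obtain competitors for one of the sums on the right. This proves (6).

Put $\bar H(u,u')=H(u,u')-H(u,0)-H(u',0)+H(0,0)$. With $u_4=0$, inequality (6) becomes
$$\bar H(u_1,u_2)\ge\min\{\bar H(u_1,u_3),\bar H(u_3,u_2)\}.$$
Taking $u_3=0$ gives $\bar H\ge0$. For $t>0$, the relation $\{\bar H>t\}$ is open, symmetric and transitive. It is therefore the union of the sets $O\times O$ over a countable family of disjoint open sets $O$. For a compactly supported signed measure $\varsigma$ of total mass zero, it follows that
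$$\iint H\,d\varsigma\,d\varsigma=\iint\bar H\,d\varsigma\,d\varsigma=\int_0^\infty\sum_O\varsigma(O)^2\,dt\ge0.$$

Now condition on the $X_i$ and on all columns except $j+1$ and $j+2$. Let $\varsigma$ be the law of a perturbed column minus the law of an unperturbed one. Taking expectations gives $v_{j+2}-2v_{j+1}+v_j\ge0$. ∎

The one-point problem is a deterministic question about convex functions.

**Lemma 4.2.** *Let $g$ be $C^1$ in $x$, with*
$$|\nabla_xg(x,y)|\le a+\delta|x-y|\ \text{ on }\Omega^2,\qquad 0\le a\le1,\quad0\le\delta\le\tfrac1{18}. \tag{7}$$
*For $x_1,\dots,x_m\in\Omega$ and $p_1,\dots,p_m\in\mathbb R$, put*
$$u_g(y)=\min_i\big\{|x_i-y|^2+g(x_i,y)+p_i\big\}.$$
*For $y\in\mathbb R^k$, let $x(y)$ be the first $x_i$ attaining $u_0(y)$. Then $D(y)=u_0(y)+g(x(y),y)-u_g(y)$ satisfies*
$$\int_\Omega D\,dy\le C\int_\Omega\big(a^2+\delta^2|x(y)-y|^2\big)\,dy,$$
*where $C$ depends only on $\Omega$.*

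*Proof.* We may assume $a>0$. Put
$$q_i=\tfrac12(|x_i|^2+p_i),\qquad\psi(y)=\max_i(x_i\cdot y-q_i),\qquad\gamma_i(y)=\psi(y)-x_i\cdot y+q_i\ge0.$$
Then $x(y)\in\partial\psi(y)$ and $|x_i-y|^2+p_i-u_0(y)=2\gamma_i(y)$. For $y\in\Omega$ define
$$R(y)=\sup_{y'\in\Omega}\big(|x(y')-y'|-\tfrac12|y-y'|\big).$$
This function is $\frac12$-Lipschitz, and $|x(y)-y|\le R(y)\le\operatorname{diam}\Omega$. By convexity, $|\Omega\cap B(y,s)|\ge cs^k$ for $y\in\Omega$ and $s\le1+\operatorname{diam}\Omega$.

**Step 1.** We show that
$$\int_\Omega R^2\le C\int_\Omega|x(y)-y|^2dy, \tag{8}$$
using a familiar argument for monotone maps (compare [5]).

If $R(y)>0$, choose $y'\in\Omega$ with $s:=|x(y')-y'|\ge\frac12R(y)+\frac12|y-y'|$. Let $\bar y\in\Omega$ be the midpoint of $y'$ and $x(y')$. For $w\in\Omega\cap B(\bar y,s/4)$, monotonicity of $\partial\psi$ gives
$$(x(w)-w)\cdot(w-y')\ge(x(y')-w)\cdot(w-y')=\tfrac14s^2-|w-\bar y|^2\ge\tfrac3{16}s^2. \tag{9}$$
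Since $|w-y'|\le3s/4$, we get $|x(w)-w|\ge s/4$. These points $w$ form a subset of $B(y,3s)$ of volume at least $cs^k$. Hence $R$ is bounded by a multiple of the Hardy–Littlewood maximal function of $|x-\mathrm{Id}|\mathbf 1_\Omega$, and (8) follows.

**Step 2.** We localise the relevant points $x_i$. Fix $y\in\Omega$ and $i$, and put $s=|x_i-y|$. At the midpoint $y'=(y+x_i)/2$ we have $|x(y')-y'|\le R(y)+s/4$. Therefore
$$\gamma_i(y)\ge\gamma_i(y)-\gamma_i(y')\ge(x_i-x(y'))\cdot(y'-y)\ge\tfrac18s^2-\tfrac12sR(y).$$
If $s\ge8R(y)$, it follows that $\gamma_i(y)\ge s^2/16$, while $|x_i-x(y)|\le\frac98s$. We use this twice.

First, suppose $i$ attains $u_g(y)$. Then $2\gamma_i(y)\le g(x(y),y)-g(x_i,y)$. If $s\ge8R(y)$, (7) gives $s^2/8\le\frac98s(a+\delta s)$, so $s\le18a$. In all cases,
$$|x_i-y|\le18(a+R(y)). \tag{10}$$

Second, suppose $x_i=x(w)$ for some $w\in\mathbb R^k$. Then $\gamma_i(w)=0$, so $\gamma_i(y)\le|x(y)-x_i|\,|y-w|$. The same case distinction gives
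$$|x(w)-y|\le18\big(R(y)+|y-w|\big). \tag{11}$$

**Step 3.** We bound $D$ by second differences of $\psi$. Let $i$ attain $u_g(y)$, and put $\lambda=a+9\delta R(y)$. By (7) and (10),
$$D(y)\le2\lambda|x_i-x(y)|-2\gamma_i(y).$$
Take $z$ of length $\lambda$ in the direction of $x_i-x(y)$. We have $x_i\cdot z-\gamma_i(y)\le\psi(y+z)-\psi(y)$ and $-x(y)\cdot z\le\psi(y-z)-\psi(y)$. Thus
$$D(y)\le2\Delta_z\psi(y),\qquad\Delta_z\psi(y):=\psi(y+z)+\psi(y-z)-2\psi(y).$$
The function $z\mapsto\Delta_z\psi(y)$ is convex, even and non-negative. For $t\ge\sqrt k\,\lambda$, the point $z$ lies in the convex hull of $\pm te_1,\dots,\pm te_k$. Hence
$$D(y)\le2\sum_{b=1}^k\Delta_{te_b}\psi(y). \tag{12}$$

**Step 4.** By Vitali's lemma, $\Omega$ is covered by balls $B(y_l,\varrho_l)$, with $y_l\in\Omega$ and $\varrho_l=a+R(y_l)$, such that the balls $B(y_l,\varrho_l/5)$ are disjoint. On $\Omega\cap B(y_l,\varrho_l)$, inequality (12) holds with the single value $t=C(a+\delta\varrho_l)\le C\varrho_l$.

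For a convex function of one variable, the integral of $\Delta_t$ over an interval is at most $t^2$ times the oscillation of the derivative on the $t$-neighbourhood of that interval. By (11), this oscillation is at most $C\varrho_l$ on every coordinate line through the ball. Fubini's theorem gives
$$\int_{\Omega\cap B(y_l,\varrho_l)}D\le C(a+\delta\varrho_l)^2\varrho_l^k\le C\int_{\Omega\cap B(y_l,\varrho_l/5)}(a+\delta R)^2.$$
The last inequality uses $a+R\ge\frac9{10}\varrho_l$ on the smaller ball. Sum over $l$ and apply (8). ∎

**Proposition 4.3.** *Suppose the density of $\nu$ is bounded above and away from zero on $\Omega$, and $g$ satisfies (7). Then for every $m$,*
$$0\le\mathsf R(g)\le C\big(a^2+\delta^2\,\mathcal W_m(\mu,\nu)\big).$$
*The constant depends only on $\Omega$ and the density bounds.*

*Proof.* By Lemma 4.1,
$$\mathsf M(\mathsf c+g)-\mathsf M(\mathsf c)=\frac{v_m-v_0}m\ge v_1-v_0.$$
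Condition on everything except $Y_1$. Put $x_i=X_i$, and let $p_i$ be the optimal quadratic cost of matching $Y_2,\dots,Y_m$ to the points other than $X_i$. Then $v_1-v_0=\mathbb E[u_g(Y_1)-u_0(Y_1)]$, and $(x(Y_1),Y_1)$ has law $\bar\pi$. So $\mathsf R(g)\le\mathbb ED(Y_1)$, and Lemma 4.2 applies. ∎

### 4.2 Second Derivatives of the Expected Cost

In this subsection, $\operatorname{dist}(\theta,\mathcal S)\le r_0$ and $|\tau-\theta|\le r_0$, where $r_0$ is small and independent of $m$. The function $\mathcal W_m(\theta,\tau)$ is $C^2$, being the integral of a bounded function against $\prod_i\rho_\theta(x_i)\rho_\tau(y_i)$.

By B.2 and uniqueness for the continuity equation [1, Section 8.1], the flow along the segment from $\tau$ to $\theta$ gives a map $\Phi$ with
$$\Phi_\#\mu_\tau=\mu_\theta,\qquad\|\Phi-\mathrm{Id}\|_{C^1}\le C|\theta-\tau|. \tag{13}$$
Applying $\Phi$ to both samples gives $b_m(\theta)\le Cb_m(\tau)$. So Theorem 3.1 and compactness give $b_m\le C\ell^2$ uniformly. Applying $\Phi$ to one sample then gives
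$$\mathcal W_m(\theta,\tau)\le C(\ell^2+|\theta-\tau|^2). \tag{14}$$
Write $\bar\pi_{\theta,\tau}$ for the coupling $\bar\pi$ of $\mu_\theta$ and $\mu_\tau$.

**Lemma 4.4.** *If $w$ is a vector field with $\|w\|_{C^1}\le1$, then*
$$\Big|\int w(y)\cdot(x-y)\,d\bar\pi_{\theta,\tau}\Big|\le C(\ell^2+|\theta-\tau|).$$

*Proof.* Call the integral $J$. If $\theta=\tau$, symmetry gives
$$J=\tfrac12\int(w(y)-w(x))\cdot(x-y)\,d\bar\pi_{\tau,\tau}=O(\ell^2).$$
Otherwise let $s=|\theta-\tau|$. Work with two samples from $\mu_\tau$ and the costs
$$c_t(x,y)=|\Phi(x)-y|^2+t\,w(y)\cdot(\Phi(x)-y),\qquad|t|\le s.$$
Using the optimal matching for $c_0$ as a competitor gives $\mathsf M(c_t)-\mathsf M(c_0)\le tJ$. By (13), $c_t-\mathsf c$ satisfies (7) with $a=Cs$ and $\delta=0$. Proposition 4.3 and the first case give
$$\mathsf M(c_t)-\mathsf M(c_0)\ge t\int w(y)\cdot(\Phi(x)-y)\,d\bar\pi_{\tau,\tau}-Cs^2\ge-Cs(\ell^2+s).$$
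Take $t=\pm s$. ∎

**Theorem 4.5 (Hessian of the expected cost).** *For all $m$ and all $h,h'\in\mathbb R^d$,*
$$\left|\frac{d^2}{dt^2}\Big|_{t=0}\mathcal W_m(\theta+th,\tau+th')-2|h-h'|_\theta^2\right|\le C\big(\ell^2+|\theta-\tau|\big)\big(|h|^2+|h'|^2\big).$$

*Proof.* Assume $|h|,|h'|\le1$, and put $\varphi=h\cdot\phi(\theta,\cdot)$. The flow of $B_{\theta+th}(h)$ pushes $\mu_\theta$ to $\mu_{\theta+th}$ and has the uniform expansion
$$\Phi_t=\mathrm{Id}+t\nabla\varphi+t^2\xi+O(|t|^3),\qquad\|\xi\|_{C^1}\le C.$$
Define $\varphi',\Phi_t',\xi'$ from $(\tau,h')$ in the same way. Then
$$|\Phi_t(x)-\Phi_t'(y)|^2=\mathsf c+tg_1+t^2g_2+O(|t|^3),$$
where
$$g_1=2(x-y)\cdot\big(\nabla\varphi(x)-\nabla\varphi'(y)\big),$$
$$g_2=|\nabla\varphi(x)-\nabla\varphi'(y)|^2+2(x-y)\cdot\big(\xi(x)-\xi'(y)\big).$$

Because the velocities are gradients, the leading part of $\nabla_xg_1$ can be removed by a function of $x$:
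$$\nabla_x\big[g_1-2(\varphi-\varphi')(x)\big]=2D^2\varphi(x)(x-y)+2\big(\nabla\varphi'(x)-\nabla\varphi'(y)\big)=O(|x-y|).$$
Apply Proposition 4.3 to the pair $(\mu_\theta,\mu_\tau)$, with $\delta=C|t|$ and $a=Ct^2$. For small $t$,
$$\mathcal W_m(\theta+th,\tau+th')=\mathcal W_m(\theta,\tau)+\int(tg_1+t^2g_2)\,d\bar\pi_{\theta,\tau}+O\big(t^2\,\mathcal W_m(\theta,\tau)+|t|^3\big).$$
The second derivative is therefore $2\int g_2\,d\bar\pi_{\theta,\tau}+O(\mathcal W_m(\theta,\tau))$.

Expanding in $x$ around $y$,
$$g_2=|\nabla\varphi(y)-\nabla\varphi'(y)|^2+w(y)\cdot(x-y)+O(|x-y|^2),$$
where $w=2D^2\varphi\,(\nabla\varphi-\nabla\varphi')+2(\xi-\xi')$ is bounded in $C^1$. The first term integrates to
$$\|B_\theta(h)-B_\tau(h')\|_{L^2(\mu_\tau)}^2=|h-h'|_\theta^2+O(|\theta-\tau|).$$
Lemma 4.4 and (14) bound the remaining terms. ∎

**Corollary 4.6.** *Let $r_0$ be small, $m$ large and $\theta\in\overline{\mathcal S}$.*

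*(i) The function $\mathcal W_m(\theta,\cdot)$ has a unique minimiser $\Psi_m(\theta)=\theta+\ell^2V_m(\theta)$ in $B(\theta,r_0)$. The fields $V_m$ are uniformly Lipschitz and converge uniformly to $V$. Moreover,*
$$\mathcal W_m(\theta,\tau)-\mathcal W_m(\theta,\Psi_m(\theta))=|\tau-\Psi_m(\theta)|_\theta^2\,\big(1+O(\ell^2+|\tau-\Psi_m(\theta)|)\big). \tag{15}$$

*(ii) The bias is separable up to a relative error:*
$$\mathcal W_m(\theta,\tau)-\tfrac12b_m(\theta)-\tfrac12b_m(\tau)=|\tau-\theta|_\theta^2\,\big(1+O(\ell^2+|\tau-\theta|)\big). \tag{16}$$

*Proof.* Theorem 4.5 with $\tau=\theta$ and $h'=h$ shows that $\ell^{-2}b_m$ has bounded Hessian near $\overline{\mathcal S}$. By Proposition 3.2 and the Arzelà–Ascoli theorem, $\ell^{-2}\nabla b_m\to\beta_k\nabla\mathcal U$ uniformly on $\overline{\mathcal S}$. The theorem also gives
$$D^2_{\tau\tau}\mathcal W_m=2G_\theta+O(\ell^2+|\theta-\tau|),\qquad D^2_{\theta\tau}\mathcal W_m=-2G_\theta+O(\ell^2+|\theta-\tau|). \tag{17}$$

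So $\mathcal W_m(\theta,\cdot)$ is uniformly convex on $B(\theta,r_0)$. By symmetry, its gradient at $\theta$ is $\frac12\nabla b_m(\theta)=O(\ell^2)$. It therefore has a unique minimiser, at distance $O(\ell^2)$ from $\theta$, and
$$0=\tfrac12\nabla b_m(\theta)+\big(2G_\theta+O(\ell^2)\big)\big(\Psi_m(\theta)-\theta\big).$$
Hence $V_m\to V$ uniformly. The implicit function theorem and (17) give $D\Psi_m=I+O(\ell^2)$, which is the Lipschitz bound. Taylor's formula at $\Psi_m(\theta)$ gives (15).

For (ii), put $h=\tau-\theta$. The left side of (16) equals
$$-\frac12\int_0^1\!\!\int_0^1h\cdot D^2_{\theta\tau}\mathcal W_m(\theta+sh,\theta+th)\,h\,ds\,dt,$$
and (17) applies. ∎

### 4.3 Location of the Neighbours

Apply Lemma 3.3 conditionally on the parameters. By (14), a union bound and the Borel–Cantelli lemma, with probability one and for large $n$,
$$|F_{ij}-\mathcal W_m(\theta_i,\theta_j)|\le Cs_n\big(\ell+s_n+|\theta_i-\theta_j|\big)\qquad\text{for all }i\ne j. \tag{18}$$
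From now on we fix a realisation for which (4), (18) and the criterion (5) hold. Define
$$z_{ij}=\varepsilon_n^{-1}A_{\theta_i}^{-1}\big(\theta_j-\Psi_m(\theta_i)\big),\qquad w_n(\theta,z)=\frac{\ell^2V_m(\theta)+\varepsilon_nA_\theta z}{L_n},$$
so that $\theta_j=\theta_i+L_nw_n(\theta_i,z_{ij})$.

For bounded $z$, the fields $w_n(\cdot,z)$ are uniformly bounded and Lipschitz, and we extend them to $\mathbb R^d$ with these properties. Under D.3 they converge uniformly on $\overline{\mathcal S}$ to $w(\theta,z)=\alpha V(\theta)+(1-\alpha)A_\theta z$.

**Lemma 4.7.** *Assume D.1–D.2. Let $U\Subset\mathcal S$ be open and $\lambda\in(0,1)$. For large $n$ and every $\theta_i\in U$,*
$$\{j\ne i:|z_{ij}|\le\lambda\}\subset N_i\subset\{j:|z_{ij}|\le1/\lambda\}. \tag{19}$$
*Moreover, $|\theta_j-\theta_i|\le CL_n$ for every $i\le n$ and $j\in N_i$.*

*Proof.* We have $\rho_{\mathcal S}(\theta)\det A_\theta=1/|B_1|$. So (4) and D.1 imply that, uniformly for $\theta_i\in U$,
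$$\frac1K\sum_{j=1}^n\delta_{z_{ij}}\to\frac{dz}{|B_1|}\quad\text{vaguely on }\mathbb R^d. \tag{20}$$

For fixed $i$, ranking the $F_{ij}$ is the same as ranking
$$Q_{ij}=\frac{F_{ij}-\mathcal W_m(\theta_i,\Psi_m(\theta_i))}{\varepsilon_n^2\,r(\theta_i)^2}.$$
Since $|\theta_i-\theta_j|\le C(\ell^2+\varepsilon_n|z_{ij}|)$, D.2 makes the right side of (18) equal to $o(\varepsilon_n^2)(1+|z_{ij}|^2)$. For $|\theta_i-\theta_j|\le r_0$, equation (15) then gives, uniformly,
$$Q_{ij}=|z_{ij}|^2\big(1+O(\varepsilon_n|z_{ij}|)\big)+o(1)\big(1+|z_{ij}|^2\big). \tag{21}$$
We take $r_0$ so small that the $O$-term is at most $1/2$ in modulus.

If $|\theta_i-\theta_j|>r_0$, then $\mathcal W_m(\theta_i,\theta_j)\ge W_2^2(\mu_{\theta_i},\mu_{\theta_j})\ge c$ by injectivity and compactness. In this case $Q_{ij}\ge c\varepsilon_n^{-2}$. Together with (20) and (21), this shows that the $K$-th smallest $Q_{ij}$ is $1+o(1)$, which proves (19).

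Finally, let $i$ be arbitrary. Since $\partial\mathcal S$ is smooth, (4) shows that $B(\theta_i,C\varepsilon_n)$ contains more than $K$ nodes. For these nodes, $Q_{ij}\le C(L_n/\varepsilon_n)^2$. The same bound therefore holds on $N_i$, and the lower bounds on $Q_{ij}$ give $\varepsilon_n|z_{ij}|\le CL_n$ there. ∎

The next result needs no lower bound on $K$ and covers the single nearest neighbour.

**Theorem 4.8 (Entropy drift).** *Let $k\ge7$, $\log n\ll m^{1-6/k}$ and $\varepsilon_n+q_d(n)\ll m^{-2/k}$. With probability one, for every $U\Subset\mathcal S$,*
$$\max_{\theta_i\in U}\ \max_{j\in N_i}\ \big|m^{2/k}(\theta_j-\theta_i)-V(\theta_i)\big|\to0.$$

*Proof.* The hypothesis gives $s_n\ll\ell^3$. We can therefore increase $K$ so that D.1–D.2 hold while still $\varepsilon_n\ll\ell^2$. This only enlarges $N_i$. Now use (19) and $V_m\to V$. ∎

### 4.4 Compactness

**Theorem 4.9 (Compactness).** *Assume D.1–D.3 with $\alpha<1$. With probability one, every sequence with $\sup_n\big(\|f_n\|_\infty+\mathcal E_n(f_n)\big)<\infty$ is precompact in $TL^p$.*

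*Proof.* Fix $U\Subset\mathcal S$. The maps $\Psi_m$ are uniformly Lipschitz. So by (19) and (20) there is $c>0$, independent of $U$, such that for large $n$ any two nodes $\theta_i,\theta_{i'}\in U$ within distance $c\varepsilon_n$ share at least $K/2$ neighbours. Averaging over these neighbours gives
$$|f_n(\theta_i)-f_n(\theta_{i'})|\le\frac2K\sum_{j\in N_i}|f_n(\theta_i)-f_n(\theta_j)|+\frac2K\sum_{j\in N_{i'}}|f_n(\theta_{i'})-f_n(\theta_j)|.$$
Each $i$ belongs to at most $CK$ such pairs. Also $L_n\le C\varepsilon_n$ and $nK=n^2\varepsilon_n^d$. By Hölder's inequality, the expression in (5), restricted to nodes in $U$, is at most $C\mathcal E_n(f_n)^{1/p}$.

Hence $\kappa f_n$ satisfies (5) for every $\kappa\in C_c^\infty(U)$. Exhaust $\mathcal S$ by such cutoffs, use the uniform bound on $f_n$, and take a diagonal subsequence. ∎

### 4.5 $\Gamma$-Convergence

**Theorem 4.10 ($\Gamma$-convergence).** *Assume D.1–D.3. With probability one, $\mathcal E_n$ $\Gamma$-converges to $\mathcal E^\alpha$ in $TL^p$.*

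The next two lemmas give the two required inequalities.

**Lemma 4.11 (lim sup inequality).** *For every $f\in L^p(\mathcal S)$ there are $f_n\to f$ with $\limsup\mathcal E_n(f_n)\le\mathcal E^\alpha(f)$.*

*Proof.* First let $f\in C^\infty(\overline{\mathcal S})$, and let $f_n$ be its restriction to the nodes. For $\theta_i\in U\Subset\mathcal S$ and $j\in N_i$,
$$\frac{f(\theta_j)-f(\theta_i)}{L_n}=\nabla f(\theta_i)\cdot w(\theta_i,z_{ij})+o(1).$$
By (19) and (20), the contribution of these nodes to (1) converges to the integral (3) over $U$. By the last statement of Lemma 4.7, the other nodes contribute at most $C\,\mathbb P_{\mathcal S}(\mathcal S\setminus U)+o(1)$. Letting $U$ increase to $\mathcal S$ through smooth sets gives $\mathcal E_n(f_n)\to\mathcal E^\alpha(f)$.

The space $C^\infty(\overline{\mathcal S})$ is dense in the domain of $\mathcal E^\alpha$ for the graph norm. For $\alpha<1$ this is the usual density in $W^{1,p}$. For $\alpha=1$, localise by a partition of unity and mollify, using near the boundary a kernel supported in an interior cone. Since $V$ is Lipschitz, the commutator of $V\cdot\nabla$ with mollification tends to zero strongly on $L^p$ by Friedrichs' lemma [11]. A diagonal argument completes the proof. ∎

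**Lemma 4.12 (lim inf inequality).** *If $f_n\to f$ in $TL^p$, then $\liminf\mathcal E_n(f_n)\ge\mathcal E^\alpha(f)$.*

*Proof.* Fix an open $U\Subset\mathcal S$ and $\lambda\in(0,1)$, and write $B_\lambda=\lambda B_1$. For a function $u$ on $\mathcal S$, define
$$\partial_nu(\theta,z)=\frac{u(\theta+L_nw_n(\theta,z))-u(\theta)}{L_n},\qquad(\theta,z)\in U\times B_\lambda.$$

**Step 1.** Put $\tau=\theta+L_nw_n(\theta,z)=\Psi_m(\theta)+\varepsilon_nA_\theta z$, and let $\theta_i=T_n\theta$ and $\theta_j=T_n\tau$. By (4) and the Lipschitz bounds, $z_{ij}=z+o(1)$. So for large $n$, Lemma 4.7 gives $j\in N_i$ or $j=i$.

Write (1) as a double integral over $(\theta,\tau)$ by means of $T_n$, and keep only these pairs. Since
$$\rho_{\mathcal S}(\tau)\,d\tau=(1+o(1))\,\varepsilon_n^d\,\frac{dz}{|B_1|},$$
we obtain
$$\frac1{|B_1|}\int_U\int_{B_\lambda}|\partial_n\tilde f_n|^p\,dz\,d\mathbb P_{\mathcal S}\le(1+o(1))\,\mathcal E_n(f_n). \tag{22}$$
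The $o(1)$ does not depend on $f_n$.

**Step 2.** We may pass to a subsequence along which $\mathcal E_n(f_n)$ converges to its lim inf, assumed finite. Let $\zeta\in C_c^\infty(U\times B_\lambda)$.

The map $\mathrm{Id}+L_nw_n(\cdot,z)$ is bi-Lipschitz, moves points by $O(L_n)$, and has Jacobian $1+O(L_n)$. A change of variables therefore gives
$$\Big|\iint\zeta\,\partial_nu\,d\theta\,dz\Big|\le C_\zeta\|u\|_{L^1(\mathcal S)}.$$
For smooth $u$, these integrals converge to $-\iint u\operatorname{div}_\theta(\zeta w)$. By the uniform bound and density,
$$\iint\zeta\,\partial_n\tilde f_n\to-\iint f\operatorname{div}_\theta(\zeta w).$$
In view of (22), $\partial_n\tilde f_n$ converges weakly in $L^p(U\times B_\lambda)$ to the distribution $w\cdot\nabla f$.

Testing against even and odd functions of $z$ shows that $\alpha V\cdot\nabla f$ and $(1-\alpha)A_\theta\nabla f$ belong to $L^p(U)$. Apply weak lower semicontinuity in (22), then let $U\uparrow\mathcal S$ and $\lambda\uparrow1$. ∎

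### 4.6 Convergence of Minimisers

Let $O_0,O_1\Subset\mathcal S$ be non-empty open sets with smooth boundaries and disjoint closures. Let $f_n$ be any $[0,1]$-valued minimiser of $\mathcal E_n$ subject to $f_n=0$ at the nodes in $O_0$ and $f_n=1$ at the nodes in $O_1$. Such a minimiser exists by truncation. A *flow line* means a maximal integral curve of $V$ in $\mathcal S$.

**Theorem 4.13 (Propagation of labels).** *Assume D.1–D.3. The following hold with probability one.*

*(i) If $\alpha<1$, then $f_n$ converges in $TL^p$ to the unique minimiser of $\mathcal E^\alpha$ subject to $f=0$ on $O_0$ and $f=1$ on $O_1$.*

*(ii) Let $\alpha=1$. For $b\in\{0,1\}$, let $Z_b$ be the union of the flow lines that meet $O_b$ and stay at positive distance from $O_{1-b}$. Then $\tilde f_n\to b$ in $L^p(Z_b)$.*

*Proof.* (i) Smooth functions satisfying the constraints are dense among the $W^{1,p}$ functions that satisfy them, and their restrictions to the nodes are admissible. The constraints also pass to $TL^p$ limits. By Theorem 4.9 and the proof of Theorem 4.10, $(f_n)$ is precompact and each limit point is a constrained minimiser. Uniqueness follows from strict convexity in $\nabla f$ and connectedness of $\mathcal S$.

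(ii) Compactness is not available here, so we use a barrier. By symmetry, take $b=0$.

**Step 1.** Fix $\eta>0$, and let $Z$ be the union of the flow lines that meet the open $\eta$-neighbourhood of $O_1$. This set is open and invariant under the flow. Hence $V\cdot\nabla\mathbf 1_Z=0$ in distributions, and $\mathcal E^1(\mathbf 1_Z)=0$.

Take smooth $u_l\to\mathbf 1_Z$ in the graph norm, and $\kappa\in C_c^\infty(Z)$ with $\kappa=1$ on $O_1$. Then $\kappa+(1-\kappa)u_l\to\mathbf 1_Z$ in the same norm. Restricting to the nodes, diagonalising and truncating gives functions $\zeta_n$ with
$$0\le\zeta_n\le1,\qquad\zeta_n=1\text{ on }O_1,\qquad\zeta_n\to\mathbf 1_Z,\qquad\mathcal E_n(\zeta_n)\to0.$$

Convexity of $|\cdot|^p$ gives
$$\mathcal E_n(f_n\wedge\zeta_n)+\mathcal E_n(f_n\vee\zeta_n)\le\mathcal E_n(f_n)+\mathcal E_n(\zeta_n).$$
Since $f_n\wedge\zeta_n$ is admissible, minimality implies $\mathcal E_n(f_n\vee\zeta_n)\le\mathcal E_n(\zeta_n)$. Therefore $g_n=(f_n-\zeta_n)_+$ vanishes on $O_0$, and $\mathcal E_n(g_n)\to0$.

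**Step 2.** We show that $\tilde g_n\to0$ near every point whose flow line meets $O_0$. Let $\Theta_t$ be the flow of $V$. Consider a segment $\{\Theta_t(\theta):0\le t\le T\}$ contained in an open set $U\Subset\mathcal S$. By (22) there are $z_n\in B_{1/2}$ with $\|\partial_n\tilde g_n(\cdot,z_n)\|_{L^p(U)}\to0$.

Put $S_n=\mathrm{Id}+L_nw_n(\cdot,z_n)$ and $J=\lfloor T/L_n\rfloor$. The iterates $S_n^j$, $j\le J$, are bi-Lipschitz with constant $e^{CT}$. Since $w_n\to V$, Grönwall's inequality shows that on a small ball $B$ around $\theta$ they stay in $U$, and that $S_n^J\to\Theta_T$ uniformly there. Telescoping gives
$$\|\tilde g_n\circ S_n^J-\tilde g_n\|_{L^p(B)}\le C_T\,\|\partial_n\tilde g_n(\cdot,z_n)\|_{L^p(U)}\to0.$$

If $\Theta_T(\theta)\in O_0$, then $\tilde g_n\circ S_n^J=0$ on $B$ for small $B$ and large $n$, so $\tilde g_n\to0$ near $\theta$. If instead $\theta\in O_0$, then $\|\tilde g_n\|_{L^p(S_n^J(B))}\to0$, and $S_n^J(B)$ eventually contains a fixed ball around $\Theta_T(\theta)$. This covers both directions along the flow line.

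**Step 3.** We have $0\le f_n\le g_n+\zeta_n$, and all these functions are bounded. Steps 1 and 2 give $\tilde f_n\to0$ in $L^p(Z_0\setminus Z)$. As $\eta\downarrow0$, the sets $Z_0\setminus Z$ increase to $Z_0$. ∎

### 4.7 Removing the Drift

Suppose a second independent empirical measure $\bar\mu_i^{(m)}$ of each $\mu_{\theta_i}$ is available, for example by splitting a cloud of $2m$ points. In the spirit of [10, 23, 25], put
$$F_{ij}^\circ=F_{ij}-\tfrac12W_2^2(\mu_i^{(m)},\bar\mu_i^{(m)})-\tfrac12W_2^2(\mu_j^{(m)},\bar\mu_j^{(m)}).$$
Define $\mathcal E_n^\circ$ by (1), with the neighbours ranked by $F_{ij}^\circ$ and with $\varepsilon_n$ in place of $L_n$.

**Theorem 4.14 (Centred costs).** *Assume D.1–D.2. With probability one, $\mathcal E_n^\circ\xrightarrow{\Gamma}\mathcal E^0$. The conclusions of Theorems 4.9 and 4.13(i) hold for $\mathcal E_n^\circ$ with $\alpha=0$.*

*Proof.* The two added terms concentrate as in (18), so $F_{ij}^\circ$ differs from the left side of (16) by at most the right side of (18). Using (16) in place of (15), we obtain (21) for $Q_{ij}=F_{ij}^\circ/(\varepsilon_nr(\theta_i))^2$, with $\Psi_m$ replaced by the identity. Distant pairs still satisfy $Q_{ij}\ge c\varepsilon_n^{-2}$, since $b_m\to0$. Thus Lemma 4.7 holds with $V_m=0$ and $L_n=\varepsilon_n$, and the subsequent proofs apply with $w_n=A_\theta z$. ∎

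## Appendix: Proof of Proposition 3.2

By Theorem 3.1, only the lower bound is needed. We turn the part of the optimal matching inside a small cube into a complete transport plan on that cube, in the spirit of screening arguments [26].

Write $\mu=\mu_\theta=\rho\,dx$. Let $\hat\mu,\hat\nu$ be independent empirical measures of $\mu$ with $m$ points each, and let $\pi$ be their optimal plan. The symbols $O_P$ and $o_P$ refer to bounds in probability. Since $k\ge3$, we have $m^{-1/2}=o(\ell)$.

**Step 1.** We claim that for every $w\in C_c^1(\mathbb R^k;\mathbb R^k)$,
$$J:=\int w(y)\cdot(x-y)\,d\pi=o_P(\ell). \tag{23}$$
Put $F_t=W_2^2(\hat\mu,(\mathrm{Id}+tw)_\#\hat\nu)$ for $|t|\le\ell$. Using $\pi$ as a competitor gives $2tJ\le F_0-F_t+Ct^2$. Proposition 4.3 and Lemma 4.4 give
$$|\mathbb EF_t-\mathbb EF_0|\le C(|t|\ell^2+t^2),$$
and neither result uses Proposition 3.2. Lemma 3.3 gives $F_t-\mathbb EF_t=O_P(\ell m^{-1/2})$. Taking $t=\pm\ell^{1/2}m^{-1/4}=o(\ell)$ proves (23).

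The longest edge of $\pi$ also tends to zero in probability. Indeed, by the computation (9), an edge of length at least $s$ forces all points of $\hat\nu$ in some ball of radius $s/4$ centred in $\Omega$ to move by at least $s/4$. With probability tending to one, all such balls have $\hat\nu$-mass at least $c(s)>0$, whereas $F_0=O_P(\ell^2)$.

**Step 2.** Fix a closed cube $Q\subset\Omega$ of side $s$, and a smooth $\chi:\mathbb R^k\to(0,1]$ equal to $1$ outside $Q$. Put
$$\vartheta=\frac{\hat\mu(Q)}{\hat\nu(Q)}=1+o_P(\ell),\qquad Z=W_2^2(\hat\mu|_Q,\vartheta\hat\nu|_Q).$$
The plan $(1-\chi(x)\vee\chi(y))\pi$ is carried by $Q\times Q$. Subtracting its marginals from these two measures leaves
$$\sigma=(\chi+f)\hat\mu|_Q,\qquad\sigma'=(\chi+f')\hat\nu|_Q,$$
where, for each matched pair $(x,y)$,
$$f(x)=(\chi(y)-\chi(x))_+,\qquad f'(y)=(\chi(x)-\chi(y))_++\vartheta-1.$$
These functions are $o_P(1)$ uniformly, and $O_P(\ell)$ in $L^2(\hat\mu)$ and $L^2(\hat\nu)$ respectively.

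Let $S$ be the optimal map from $\kappa\chi\mu|_Q$ to $\chi\hat\mu|_Q$, where $\kappa=1+o_P(\ell)$ equalises the masses, and let $Z_1$ be its cost. Keep each sample point $x\in Q$ independently with probability $\chi(x)$. The $M$ retained points are i.i.d. with law $\lambda\propto\chi\mu|_Q$. Convexity of $W_2^2$ gives $\mathbb EZ_1\le\mathbb E\big[\frac Mm\mathcal W_M(\lambda,\lambda)\big]$. By Theorem 3.1,
$$\limsup\ell^{-2}\,\mathbb EZ_1\le\beta_k\int_Q(\chi\rho)^{1-2/k}. \tag{24}$$

Put $\tilde\sigma=(1+(f/\chi)\circ S)\,\kappa\chi\mu|_Q$, so that $S_\#\tilde\sigma=\sigma$. Define $\tilde\sigma'$ and $Z_1'$ from $\hat\nu$ in the same way. With probability tending to one, $W_2^2(\sigma,\tilde\sigma)\le2Z_1$ and $W_2^2(\sigma',\tilde\sigma')\le2Z_1'$, and the densities of $\tilde\sigma,\tilde\sigma'$ exceed a fixed positive constant.

The density of $\tilde\sigma-\tilde\sigma'$ has mean zero and is $O_P(\ell)$ in $L^2(Q)$. For each smooth $\xi$, the Cauchy–Schwarz inequality and (23) give
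$$\begin{aligned}\int\xi\,d(\tilde\sigma-\tilde\sigma')&=\int_Q\xi f\,d\hat\mu-\int_Q\xi f'\,d\hat\nu+o_P(\ell)\\&=\int\xi(y)\nabla\chi(y)\cdot(y-x)\,d\pi+o_P(\ell)=o_P(\ell).\end{aligned}$$
Expand in the Neumann cosine basis of $Q$. This estimate controls each fixed mode, and the $L^2$ bound controls the tail. Hence $\|\tilde\sigma-\tilde\sigma'\|_{H^{-1}(Q)}=o_P(\ell)$. Using linear interpolation in the Benamou–Brenier formula gives $W_2(\tilde\sigma,\tilde\sigma')=o_P(\ell)$. By subadditivity and the triangle inequality,
$$Z\le\int_{Q\times Q}|x-y|^2d\pi+6(Z_1+Z_1')+o_P(\ell^2). \tag{25}$$

**Step 3.** Rescaled to the unit cube, the normalised measure $\mu|_Q$ has density $1+O(s)$ in $C^1$. Its Knothe–Rosenblatt map to the uniform law is therefore $(1+Cs)$-Lipschitz, with $C$ independent of $Q$.

Condition on the numbers of points of the two samples in $Q$, and apply this map to both. By convexity, enlarging the smaller sample to the size of the larger one can only decrease the expected cost. Theorem 3.1 for the cube and Lemma 3.3 now give
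$$\ell^{-2}Z\ge(1-Cs)\,\beta_k\,s^2\mu(Q)^{1-2/k}-o_P(1).$$
By Jensen's inequality, $s^2\mu(Q)^{1-2/k}\ge\int_Q\rho^{1-2/k}$.

Combine this with (25). The terms other than the errors are non-negative, so the lower bound in probability passes to expectations. Using (24) and letting $\chi\to0$ in the interior of $Q$,
$$\liminf_{m\to\infty}\ell^{-2}\,\mathbb E\int_{Q\times Q}|x-y|^2d\pi\ge(1-Cs)\,\beta_k\int_Q\rho^{1-2/k}.$$
Sum over the cubes of a grid of mesh $s$ that lie in $\Omega$, and let $s\to0$. ∎
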